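# A Short Proof of the Error Bound for Sparse Convoluted Rank Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhou, Wang and Zou (2024, JASA) introduced sparse convoluted rank regression (CRR) and showed that its $\ell_1$-penalized version converges at the rate $\sqrt{s\log p/n}$, with no moment condition on the errors and no lower bound on the bandwidth. Results of this kind are usually obtained by controlling a $p$-dimensional U-process through symmetrization and the contraction principle. We give an elementary proof in which no U-process appears. The pairwise loss is replaced by its tangent in just one of the two observations. What remains is bounded below by a weighted least squares form, up to Kolmogorov–Smirnov statistics on the real line, and the usual Lasso calculation finishes the proof. The only probability inequalities needed are those of Hoeffding and Doob. The theorem is recovered under its original assumptions with a smaller constant. The same lower bound also yields the rate of the oracle estimator, and with it the strong oracle property of folded concave penalized CRR.

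**Keywords:** Convexity, High dimensions, Oracle property, Rank regression, Weighted empirical process

# 1 Introduction

The error analysis of the least squares Lasso is short because its loss is exactly a quadratic form plus a linear term. Once the coefficients of the linear term are smaller than half the penalization parameter, a restricted eigenvalue condition gives the rate (Bickel, Ritov and Tsybakov, 2009). Robust losses have no such expansion. The Wilcoxon rank loss has the further complication of being a sum over dependent pairs.

Wang et al. (2020) developed the high-dimensional theory of penalized rank regression. Zhou, Wang and Zou (2024), henceforth ZWZ, smoothed the rank loss by convolution to make it easier to minimize. Their central result is an $\ell_2$ error bound for the $\ell_1$-penalized estimator, on which their strong oracle property for folded concave penalties is built. Cai et al. (2024) treated sub-Gaussian random designs, assuming a lower bound on the bandwidth and a Lipschitz density for the error differences. The theorem of ZWZ makes neither assumption. In particular, its proof cannot rely on a bound for the second derivative of the smoothed loss.

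The shortest route known to us at this level of generality is the method for Lipschitz losses of van de Geer (2008). It was adapted to pairwise losses by Rejchel (2015) and to rank regression by Wang et al. (2020); see also Lin et al. (2025). One first bounds the gradient, which is a U-statistic, to place the error in a cone. One then compares the loss with its expectation uniformly over a subset of $\mathbb R^p$. This takes a concentration inequality for the supremum, Hoeffding's permutation representation, symmetrization, the Ledoux–Talagrand contraction principle and a maximal inequality for Rademacher sums. Finally, one expands the expected loss. Our comparison is with this route, as we have not consulted the supplement containing the proofs of ZWZ.

Here we show that the pairwise form of the loss makes the uniform comparison unnecessary. Taking a tangent in observation $j$ makes the sum over $j$ linear in the coefficient vector, apart from a single real argument supplied by observation $i$. The curvature carried by observation $i$ is kept. The outcome is one deterministic inequality of least squares type, which gives the cone condition and the rate together. Its linear term involves only suprema over the real line, and Doob's inequality controls these.

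We have not seen this use of the tangent inequality elsewhere, but the other ingredients are classical. Weighted empirical processes are a standard tool for rank regression in fixed dimension (Koul, 2002), and the martingale we use is the familiar one for the uniform empirical process (Shorack and Wellner, 1986). Our curvature weight is a local version of the minimal function of harmonic analysis (Cruz-Uribe, Neugebauer and Olesen, 1997). Localizing by convexity and transferring a restricted eigenvalue through an entrywise bound are described in Bühlmann and van de Geer (2011). The deterministic step in the oracle property is due to Fan, Xue and Zou (2014).

Section 2 recalls the loss and presents the tangent inequality. Section 3 states the results, which cover Theorems 2, 3 and 4 of ZWZ in the numbering of their manuscript version. Appendix A contains the whole proof of the main theorem, and Appendix B derives the two oracle results.

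# 2 The Convoluted Rank Loss

## 2.1 Notation and definitions

We observe $y_i=\mathbf x_i^{\mathrm T}\beta^*+\varepsilon_i$ for $i=1,\dots,n$. The design $\mathbf X=(x_{ik})\in\mathbb R^{n\times p}$ is fixed and has rows $\mathbf x_i^{\mathrm T}$. The errors are i.i.d. with density $f$ and distribution function $F$, and $g$ is the density of $\varepsilon_1-\varepsilon_2$. Put $\mathbb A=\{k:\beta_k^*\ne0\}$ and $s=|\mathbb A|$.

As in ZWZ, $s\ge1$ and $p\to\infty$ as $n\to\infty$. The error law, the kernel and the constants in Assumptions 1–4 below do not change with $n$. The symbol $\|\cdot\|_{\max}$ denotes the largest absolute entry of a matrix, and $\wedge$ and $\vee$ denote minimum and maximum.

## 2.2 The loss and its derivative

Let $V$ be independent of the errors and have a symmetric density $K$ with finite first moment. For a bandwidth $h>0$, put $L_h(t)=\mathbb E|t-hV|$. The CRR loss is

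$$Q(\beta)=\frac1{n(n-1)}\sum_{i\ne j}L_h\big(y_i-y_j-(\mathbf x_i-\mathbf x_j)^{\mathrm T}\beta\big).$$

The function $L_h$ is convex and continuously differentiable. We write

$$\psi(t)=L_h'(t)=2\mathrm P(hV\le t)-1,\qquad \Psi(t)=\mathbb E\,\psi(t-\varepsilon_1)=2\,\mathbb EF(t-hV)-1.\tag{2.1}$$

Both functions are continuous and nondecreasing with values in $[-1,1]$, and $\psi$ is odd.

## 2.3 A tangent in one observation

Let $\beta=\beta^*+\mathbf u$ and $d_i=\mathbf x_i^{\mathrm T}\mathbf u$. Starting from $\varepsilon_i-\varepsilon_j$, we compute the effect of subtracting $d_i$ exactly. We then bound the effect of adding $d_j$ from below by the tangent. This gives

$$L_h(\varepsilon_i-\varepsilon_j-d_i+d_j)-L_h(\varepsilon_i-\varepsilon_j)\ \ge\ d_j\,\psi(\varepsilon_i-d_i-\varepsilon_j)-d_i\int_0^1\psi(\varepsilon_i-td_i-\varepsilon_j)\,\mathrm dt.\tag{2.2}$$

On the right side, $d_j$ no longer occurs inside $\psi$. Summing over $j$ therefore produces only the functions $t\mapsto\sum_j\psi(t-\varepsilon_j)$ and $t\mapsto\sum_jx_{jk}\psi(t-\varepsilon_j)$. These are $p+1$ functions of one real variable, and they do not depend on $\mathbf u$.

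# 3 Theoretical Results for Sparse CRR

## 3.1 $\ell_1$-penalized CRR

Let $\tilde\beta^{\lambda_0}$ be any minimizer of $Q(\beta)+\lambda_0\|\beta\|_1$. The following conditions are those of ZWZ.

**Assumption 1.** *The kernel $K$ is a symmetric probability density with $\int|t|K(t)\,\mathrm dt<\infty$, and $\kappa_l:=\inf_{|t|\le\delta_0}K(t)>0$ for some $\delta_0>0$.*

**Assumption 2.** *For some positive constants $\mu_0,\mu_1,\delta_1$, we have $g\le\mu_0$ on $\mathbb R$ and $g\ge\mu_1$ on $[-\delta_1,\delta_1]$.*

**Assumption 3.** *Each column of $\mathbf X$ sums to zero, and $\|\mathbf X\|_{\max}\le M$ for a constant $M$.*

**Assumption 4.** *For a constant $\rho>0$, we have $\|\mathbf X\mathbf u\|_2^2\ge n\rho\|\mathbf u\|_2^2$ whenever $\|\mathbf u_{\mathbb A^c}\|_1\le3\|\mathbf u_{\mathbb A}\|_1$.*

Throughout, $\mu_2=\kappa_l\mu_1\big(2\delta_0\wedge\frac{\delta_1}{h}\big)$. This quantity is bounded away from zero when $h=O(1)$.

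**Theorem 1.** *Suppose that Assumptions 1–4 hold, $s=o(\sqrt{n/\log p})$ and $0<h=O(1)$. Take $\lambda_0=c_0\sqrt{\log p/n}$ with $8\sqrt2M<c_0=O(1)$, and put $\gamma=c_0^2/(128M^2)>1$. With probability $1-o(p^{1-\gamma})$, every minimizer satisfies*

$$\|\tilde\beta^{\lambda_0}-\beta^*\|_2\le\frac{3c_0}{\mu_2\rho}\sqrt{\frac{s\log p}{n}}.$$

Theorem 2 of ZWZ has the same hypotheses. It has $96M+4c_0$ in place of $3c_0$, and its probability bound is $1-2p^{1-\gamma}-2p^{-2}$. It is therefore a consequence of Theorem 1.

**Remark 1.** *Since their hypotheses are asymptotic, both statements concern all sufficiently large $n$. We do not optimize how large $n$ must be. In our proof this depends on $f$ through the constant $\eta$ of Lemma 3, and the standing assumption $p\to\infty$ absorbs the numerical factor in Lemma 2.*

## 3.2 Folded concave penalized CRR

Let $\mathcal O$ be the set of oracle estimators, that is, the minimizers of $Q$ subject to $\beta_{\mathbb A^c}=\mathbf 0$. By Assumptions 3 and 4, $\mathbf X\mathbf u$ is nonconstant for every nonzero $\mathbf u$ supported on $\mathbb A$. Since $L_h(t)\ge|t|$, the restricted loss is coercive, so $\mathcal O$ is nonempty.

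**Theorem 2.** *Under Assumptions 1–4, if $s=o(\sqrt n)$ and $0<h=O(1)$, then $\sup_{\mathbf b\in\mathcal O}\|\mathbf b-\beta^*\|_2=O_p(\sqrt{s/n})$.*

Now let $p_\lambda$ be a folded concave penalty, and write $p_\lambda'(0)=p_\lambda'(0+)$. We use only that $p'_\lambda\ge0$ and that, for constants $a_1>0$ and $a>a_2>0$,

$$p_\lambda'(t)\ge a_1\lambda\quad(0\le t\le a_2\lambda),\qquad p_\lambda'(t)=0\quad(t\ge a\lambda).\tag{3.1}$$

SCAD and MCP also satisfy $p_\lambda'(0)=\lambda$. Step $m\ge1$ of the local linear approximation (LLA) algorithm of Zou and Li (2008) is

$$\hat\beta^{(m)}\in\arg\min_\beta\Big\{Q(\beta)+\sum_{k=1}^pp_\lambda'\big(|\hat\beta_k^{(m-1)}|\big)|\beta_k|\Big\}.\tag{3.2}$$

**Theorem 3.** *In addition to the conditions of Theorem 1, suppose that $\min_{k\in\mathbb A}|\beta_k^*|>(a+1)\lambda$. Put $a_0=1\wedge a_2$ and consider two cases.*

*(i) We have $s=o(\log p)$, $\hat\beta^{(0)}=\tilde\beta^{\lambda_0}$ and $\lambda=c_1\sqrt{s\log p/n}$, where*
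$$\frac{96M+4c_0}{a_0\mu_2\rho}\vee\frac{32\sqrt2M}{a_1}<c_1=O(1).$$

*(ii) The penalty is SCAD or MCP, $s=o(\sqrt{\log p})$, $\hat\beta^{(0)}=\mathbf 0$ and $\lambda=c_1\sqrt{\log p/n}$, where*
$$\frac{(96M+4c_1)\sqrt s}{a_0\mu_2\rho}\vee\frac{32\sqrt2M}{a_1}\vee8\sqrt2M<c_1=O(1).$$

*With probability tending to one, the solution set of (3.2) equals $\mathcal O$ for every $m\ge1$ in case (i), and for every $m\ge2$ in case (ii).*

Thus LLA reaches an oracle estimator after one or two steps, and the next step confirms that it is a fixed point. This is the convergence in two or three iterations asserted in Theorem 4 of ZWZ. Uniqueness of the oracle estimator is not required.

# Appendix A: Proof of Theorem 1

Beyond basic integration theory, we use three textbook facts.

- **Hoeffding (1963).** A centered variable $Y$ with values in an interval of length $c$ satisfies $\mathbb Ee^{\theta Y}\le e^{\theta^2c^2/8}$. An average of $n$ independent such variables exceeds $z$ in absolute value with probability at most $2e^{-2nz^2/c^2}$.
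- **Doob.** A nonnegative right-continuous submartingale satisfies $\mathrm P(\sup_{r\le\tau}N_r>c)\le\mathbb EN_\tau/c$.
- **Lebesgue.** We have $F'=f$ almost everywhere.

Set $x_{j0}=M$ for all $j$. For $k=0,1,\dots,p$, define

$$S_k(t)=\frac1n\sum_{j=1}^nx_{jk}\{\psi(t-\varepsilon_j)-\Psi(t)\},\qquad Z_k=\sup_{t\in\mathbb R}|S_k(t)|.$$

For $k\ge1$ the term $\Psi(t)$ drops out, because the columns of $\mathbf X$ are centered. For $\eta>0$, define

$$w(e)=\inf_{0<|t|\le\eta}\frac{\Psi(e+t)-\Psi(e)}{2t},\qquad \mathbf G=\frac1n\sum_{i=1}^nw(\varepsilon_i)\,\mathbf x_i\mathbf x_i^{\mathrm T}.$$

The function $w$ is nonrandom, and it is measurable as an infimum of continuous functions. Also $0\le w\le1/\eta$, so $\mathbf G$ is positive semidefinite.

**Lemma 1.** *Whenever $\|\mathbf u\|_1\le\eta/M$,*

$$\frac{n-1}n\{Q(\beta^*+\mathbf u)-Q(\beta^*)\}\ \ge\ \mathbf u^{\mathrm T}\mathbf G\mathbf u-\sum_{k=1}^p(Z_0+2Z_k)|u_k|.$$

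*Proof.* The left side is the average of the left side of (2.2) over all $n^2$ pairs, since the diagonal terms vanish. Note that $|d_i|\le M\|\mathbf u\|_1\le\eta$.

Fix $i$ and average the right side of (2.2) over $j$. The first term becomes
$$\sum_{k=1}^pu_kS_k(\varepsilon_i-d_i)\ge-\sum_{k=1}^pZ_k|u_k|.$$
Since $n^{-1}\sum_j\psi(\cdot-\varepsilon_j)=\Psi+S_0/M$, the second term becomes at least

$$-d_i\int_0^1\Psi(\varepsilon_i-td_i)\,\mathrm dt-Z_0\|\mathbf u\|_1\ \ge\ w(\varepsilon_i)d_i^2-d_i\Psi(\varepsilon_i)-Z_0\|\mathbf u\|_1.$$

Here we used $-d_i\{\Psi(\varepsilon_i-td_i)-\Psi(\varepsilon_i)\}\ge2td_i^2w(\varepsilon_i)$, which holds by the definition of $w$.

Now average over $i$. The terms $w(\varepsilon_i)d_i^2$ give $\mathbf u^{\mathrm T}\mathbf G\mathbf u$. As $\psi$ is odd, $-\Psi(\varepsilon_i)=\int\psi(t-\varepsilon_i)\,\mathrm dF(t)$, and so

$$-\frac1n\sum_{i=1}^nd_i\Psi(\varepsilon_i)=\sum_{k=1}^pu_k\int S_k\,\mathrm dF\ge-\sum_{k=1}^pZ_k|u_k|.\qquad\square$$

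**Lemma 2.** *For $0\le k\le p$ and $z>0$, we have $\mathrm P(Z_k>z)\le12\exp\{-5nz^2/(16M^2)\}$.*

*Proof.* Represent $\varepsilon_j=F^{-1}(U_j)$ with $U_j$ i.i.d. uniform on $(0,1)$, and let $W(r)=\sum_jx_{jk}(1_{\{U_j\le r\}}-r)$. By (2.1),
$$S_k(t)=\frac2n\int W\big(F(t-hv)\big)K(v)\,\mathrm dv.$$
Hence $Z_k>z$ implies $\sup_r|W(r)|>nz/2$.

Let $\mathcal F_r$ be generated by the events $\{U_j\le r'\}$ with $r'\le r$ and $j\le n$. For $r\le\tau<1$ we have $\mathrm P(U_j>\tau\mid\mathcal F_r)=\frac{1-\tau}{1-r}1_{\{U_j>r\}}$. Therefore

$$\mathbb E[W(\tau)\mid\mathcal F_r]=\frac{1-\tau}{1-r}\,W(r).\tag{A.1}$$

Put $q=2^{-1/3}$. The three intervals $[1-q^{l-1},1-q^l]$, $l=1,2,3$, cover $[0,1/2]$. On any one of them, with $\tau$ its right endpoint, the ratio in (A.1) is at least $q$. So if $W$ exceeds $nz/2$ on that interval, the martingale (A.1) exceeds $qnz/2$. By Doob's inequality for its exponential and Hoeffding's bound, this has probability at most

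$$\inf_{\theta>0}e^{-\theta qnz/2}\,\mathbb Ee^{\theta W(\tau)}\le\inf_{\theta>0}e^{-\theta qnz/2+nM^2\theta^2/8}=e^{-q^2nz^2/(2M^2)}.$$

The same bound holds for $-W$, and replacing $U_j$ by $1-U_j$ handles $[1/2,1]$. Add the twelve bounds and use $q^2>5/8$. $\square$

**Lemma 3.** *If $h=O(1)$, there is an $\eta>0$, independent of $n$, for which $\mathbb Ew(\varepsilon_1)\ge\frac34\mu_2$.*

*Proof.* Let $f_t(e)=\{F(e+t)-F(e)\}/t$ and $\varphi_\eta=\inf_{0<|t|\le\eta}f_t$. Since $F'=f$ a.e., we have $0\le\varphi_\eta\uparrow f$ a.e. as $\eta\downarrow0$. Moreover,
$$\int f_t^2=t^{-2}\,\mathbb E(|t|-|\varepsilon_1-\varepsilon_2|)_+\le\mu_0.$$
Thus $f\in L^2$ by Fatou's lemma, and $\|f-\varphi_\eta\|_{L^2}\to0$ by dominated convergence.

By (2.1), $w(e)\ge\mathbb E\varphi_\eta(e-hV)$. Since $g(v)=\int f(e)f(e-v)\,\mathrm de$ for almost every $v$, the Cauchy–Schwarz inequality gives

$$\mathbb Ew(\varepsilon_1)\ge\mathbb E\int f(e)\varphi_\eta(e-hV)\,\mathrm de\ge\mathbb Eg(hV)-\|f\|_{L^2}\|f-\varphi_\eta\|_{L^2}.$$

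Assumptions 1 and 2 yield $\mathbb Eg(hV)\ge2\kappa_l\mu_1\big(\delta_0\wedge\frac{\delta_1}{h}\big)\ge\mu_2$. The subtracted term does not involve $n$, and it is below $\frac14\inf_n\mu_2$ for small $\eta$. $\square$

We fix this $\eta$ for the rest of the paper.

*Proof of Theorem 1.* Consider the event on which

$$\max_{0\le k\le p}Z_k\le\frac{n-1}{6n}\lambda_0\qquad\text{and}\qquad\|\mathbf G-\mathbb E\mathbf G\|_{\max}\le\frac{\mu_2\rho}{64s}.\tag{A.2}$$

Each entry of $\mathbf G$ is an average of independent variables with ranges of length at most $M^2/\eta$. By Lemma 2 and Hoeffding's inequality, (A.2) fails with probability at most

$$12(p+1)\,p^{-\frac{10}9(1-1/n)^2\gamma}+2p^2e^{-cn/s^2}$$

for a constant $c>0$. This is $o(p^{1-\gamma})$, because $p\to\infty$, $1<\gamma=O(1)$ and $n/(s^2\log p)\to\infty$.

Assume (A.2). Let $\mathbf u=t(\tilde\beta^{\lambda_0}-\beta^*)$, where $t$ is the largest number in $(0,1]$ for which $\|\mathbf u\|_1\le\eta/M$. By convexity, the penalized loss at $\beta^*+\mathbf u$ is at most its value at $\beta^*$. Together with Lemma 1, this gives

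$$\mathbf u^{\mathrm T}\mathbf G\mathbf u-\frac{\lambda_0}2\|\mathbf u\|_1\le Q(\beta^*+\mathbf u)-Q(\beta^*)\le\lambda_0\big(\|\mathbf u_{\mathbb A}\|_1-\|\mathbf u_{\mathbb A^c}\|_1\big).$$

Hence $0\le\mathbf u^{\mathrm T}\mathbf G\mathbf u\le\frac{\lambda_0}2(3\|\mathbf u_{\mathbb A}\|_1-\|\mathbf u_{\mathbb A^c}\|_1)$. So $\mathbf u$ lies in the cone of Assumption 4, and $\|\mathbf u\|_1\le4\sqrt s\|\mathbf u\|_2$. Since $\mathbb E\mathbf G=\mathbb Ew(\varepsilon_1)\,\mathbf X^{\mathrm T}\mathbf X/n$, Lemma 3 and (A.2) give

$$\frac32\lambda_0\sqrt s\,\|\mathbf u\|_2\ \ge\ \mathbf u^{\mathrm T}\mathbf G\mathbf u\ \ge\ \frac34\mu_2\rho\|\mathbf u\|_2^2-\frac{\mu_2\rho}{64s}\|\mathbf u\|_1^2\ \ge\ \frac12\mu_2\rho\|\mathbf u\|_2^2.$$

Therefore $\|\mathbf u\|_2\le3\lambda_0\sqrt s/(\mu_2\rho)$ and $\|\mathbf u\|_1\le12s\lambda_0/(\mu_2\rho)$. The last bound tends to zero, so it is strictly below $\eta/M$ for large $n$. This forces $t=1$, and the theorem follows. $\square$

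# Appendix B: Proofs of Theorems 2 and 3

*Proof of Theorem 2.* The expected squared Frobenius norm of the $\mathbb A\times\mathbb A$ block of $\mathbf G-\mathbb E\mathbf G$ is at most $s^2M^4/(n\eta^2)$, which tends to zero. By Lemma 3 and Assumption 4, with probability tending to one, $\mathbf u^{\mathrm T}\mathbf G\mathbf u\ge\frac12\mu_2\rho\|\mathbf u\|_2^2$ for all $\mathbf u$ supported on $\mathbb A$. We work on this event.

Integrating the bound in Lemma 2 gives $\mathbb EZ_k^2=O(1/n)$ uniformly in $k$. Hence

$$R:=\frac2{\mu_2\rho}\Big\{\sum_{k\in\mathbb A}(Z_0+2Z_k)^2\Big\}^{1/2}=O_p(\sqrt{s/n}).$$

Given $\mathbf b\in\mathcal O$, define $\mathbf u=t(\mathbf b-\beta^*)$ with $t$ chosen as in the proof of Theorem 1. Convexity gives $Q(\beta^*+\mathbf u)\le Q(\beta^*)$. Lemma 1 and the Cauchy–Schwarz inequality then give $\|\mathbf u\|_2\le R$, so $\|\mathbf u\|_1\le\sqrt sR=o_p(1)$. Once $\sqrt sR<\eta/M$, we have $t=1$ and $\|\mathbf b-\beta^*\|_2\le R$ for every $\mathbf b\in\mathcal O$. $\square$

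*Proof of Theorem 3.* In both cases, $a_1\lambda\ge32\sqrt2M\sqrt{\log p/n}$ and $s/\sqrt n=o(\lambda)$. We first show that, with probability tending to one,

$$\sup_{\mathbf b\in\mathcal O}\|\nabla Q(\mathbf b)\|_\infty<a_1\lambda.\tag{B.1}$$

Since $\psi$ is odd, $\nabla_kQ(\beta^*)=\frac2{n-1}\sum_iS_k(\varepsilon_i)$, which is at most $4Z_k$ in absolute value. Lemma 2 with $z=a_1\lambda/8$ shows that $\|\nabla Q(\beta^*)\|_\infty\le a_1\lambda/2$ with probability at least $1-12p^{-9}$.

Choose a nonrandom sequence $\alpha$ with $s/\sqrt n=o(\alpha)$ and $\alpha=o(\lambda)$. By Theorem 2, with probability tending to one,
$$|(\mathbf x_i-\mathbf x_j)^{\mathrm T}(\mathbf b-\beta^*)|\le2M\sqrt s\,\|\mathbf b-\beta^*\|_2\le\alpha$$
for all $i,j$ and all $\mathbf b\in\mathcal O$. The monotonicity of $\psi$ then gives

$$\sup_{\mathbf b\in\mathcal O}\|\nabla Q(\mathbf b)-\nabla Q(\beta^*)\|_\infty\le\frac{2M}{n(n-1)}\sum_{i\ne j}\{\psi(\varepsilon_i-\varepsilon_j+\alpha)-\psi(\varepsilon_i-\varepsilon_j-\alpha)\}.$$

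The right side is nonnegative and has mean $4M\,\mathrm P(|\varepsilon_1-\varepsilon_2-hV|\le\alpha)\le8M\mu_0\alpha$. By Markov's inequality it is $o_p(\lambda)$, which proves (B.1).

The rest is the argument of Fan, Xue and Zou (2014). Call $\beta$ *close* if $\|\beta-\beta^*\|_\infty\le a_0\lambda$. Suppose that (B.1) holds and that $\hat\beta^{(m-1)}$ is close. By (3.1) and the signal condition, the weights in (3.2) vanish on $\mathbb A$ and are at least $a_1\lambda$ off $\mathbb A$.

Take $\mathbf b\in\mathcal O$, so that $\nabla_{\mathbb A}Q(\mathbf b)=\mathbf 0$. The objective in (3.2) equals $Q(\mathbf b)$ at $\mathbf b$. By convexity, its value at any $\beta$ is at least

$$Q(\mathbf b)+\big(a_1\lambda-\|\nabla Q(\mathbf b)\|_\infty\big)\|\beta_{\mathbb A^c}\|_1.$$

Every minimizer is therefore supported on $\mathbb A$, where the objective coincides with $Q$. So the solution set is $\mathcal O$. By Theorem 2, all points of $\mathcal O$ are close with probability tending to one, and then the same conclusion holds at every later step.

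It remains to find a first close iterate. In case (i), Theorem 1 shows that $\hat\beta^{(0)}$ is close with probability tending to one, since $3c_0/(\mu_2\rho)<a_0c_1$. In case (ii), $\hat\beta^{(1)}$ is an $\ell_1$-penalized estimator with parameter $\lambda$. Theorem 1 with $c_1$ in place of $c_0$ shows that it is close with probability tending to one, since $3c_1\sqrt s/(\mu_2\rho)<a_0c_1$. $\square$
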